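\documentclass[10pt]{article}
\usepackage{amsmath, amsfonts, amsthm, geometry}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large\bf Matching Bounds on Parameter Reduction by Low Dimensional\\
Convex Constraints for the NPMLE for Interval Censored Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The HeightMap algorithm of Maathuis (2005) turns nonparametric maximum likelihood estimation from $n$ interval censored observations in $\R^d$ into a convex problem with $O(n^d)$ parameters. We ask how much smaller this problem can be made. We allow any exact convex reformulation in which the fitted probabilities are affine in the parameters, which remains valid when observations are repeated, and in which each constraint, apart from linear equations, involves a bounded number of linear forms. For fixed $d$, we show that the worst case number of constraints is of exact order $n\log n$ if $d=2$, and $n^{d/2}$ if $d\ge3$. The upper bounds are attained by an explicit sparse system of linear equations in nonnegative parameters. The lower bounds use no complexity assumption. They hold with probability tending to one for random current status data under a mild positivity condition, and in particular in the model that was used to evaluate the HeightMap algorithm.
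\end{abstract}

\noindent\textbf{Key words}: Clique Polytope; Current Status Data; Extended Formulation; Height Map; Lower Bound.

\section{INTRODUCTION}

Let $X$ be a random vector in $\R^d$, where $d\ge2$ is fixed. Under interval censoring, a sample from $X$ is reported as a list of \emph{observation boxes} $R_1,\dots,R_n$. Each $R_i=R_{i,1}\times\dots\times R_{i,d}$ is a nonempty product of intervals. If $R_i$ is reported $w_i$ times, then the nonparametric maximum likelihood estimator (NPMLE) maximizes
\[
 l_w(F)=\sum_{i=1}^n w_i\log P_F(R_i)
\]
over all distribution functions $F$. The likelihood sees $F$ only through the vector $(P_F(R_1),\dots,P_F(R_n))$. These vectors form the polytope
\[
 \mathcal P=\mathrm{conv}\{\chi(x):x\in\R^d\},\qquad \chi(x)=(1_{R_1}(x),\dots,1_{R_n}(x)).
\]
The usual computation starts with a \emph{reduction step}, which finds the maximal intersections $A_1,\dots,A_m$ of the boxes. An \emph{optimization step} then determines their masses, subject to $m$ nonnegativity constraints and one linear equation. The HeightMap algorithm of Maathuis (2005) carries out the reduction step in $O(n^d)$ time. Since $m$ can be of order $n^d$, this worst case bound can only be improved by choosing different parameters.

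To say how far such a choice can take us, we need a definition. Consider a parameter set
\begin{equation}\label{eq:B}
 \mathcal B=\{\beta\in L: M_t\beta\in K_t,\ t=1,\dots,r\},
\end{equation}
where $L$ is an affine subspace of some Euclidean space, the $M_t$ are linear maps to $\R^k$, and the $K_t\subset\R^k$ are convex. Let $p$ be an affine map such that $p(\mathcal B)$ is a nonempty compact subset of $[0,\infty)^n$. We call $(\mathcal B,p)$ a \emph{reduction} of \emph{size} $r$ and \emph{width} $k$ if
\begin{equation}\label{eq:valid}
 \max_{\beta\in\mathcal B}\sum_{i=1}^n w_i\log p_i(\beta)=\max_F l_w(F)
 \qquad\text{for all positive integers } w_1,\dots,w_n.
\end{equation}
Two features of this definition deserve comment:
\begin{itemize}
\item Asking \eqref{eq:valid} for all $w$ is what separates reduction from optimization. For a single $w$, one could compute the NPMLE first and let $\mathcal B$ be a point. The maximal intersections do not depend on $w$, and give a reduction of size $m$ and width 1.
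\item Auxiliary parameters and linear equations are free. Width 1 covers linear inequalities. Width 3 also covers the three-dimensional second order, exponential and power cones of conic solvers.
\end{itemize}

Earlier work on the reduction step, including Gentleman and Vandal (2001), Bogaerts and Lesaffre (2004) and Maathuis (2005), aims at finding the maximal intersections quickly. In computational geometry it is known that a point of maximal height can be found without listing them. Lee (1983) and Imai and Asano (1983) do this in $O(n\log n)$ time for $d=2$. Chan (2013), improving on the method of Overmars and Yap (1991), does it in $O(n^{d/2})$ time for weighted boxes and $d\ge3$. Chan (2010) gives conditional evidence for the exponent $d/2$, by encoding the search for a $d$-clique in a graph.

The study of small descriptions of polytopes goes back to Yannakakis (1991). Gajarsk\'y, Hlin\v en\'y and Tiwary (2018) prove a lower bound $N^{cd}$, with an unspecified $c>0$, for linear descriptions of a polytope that records all pairs among $d$ variables with $N$ values. Kaibel and Weltge (2015) give a counting argument for linear descriptions of the correlation polytope. Fawzi and Parrilo (2013) extend it, with an exponential loss, to semidefinite blocks of fixed size. We know of no earlier determination of the size needed for rectangles or boxes.

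In this paper we determine this size up to a constant factor. Let
\[
 s_2(n)=n\log n,\qquad s_d(n)=n^{d/2}\quad(d\ge3).
\]

\begin{theorem}\label{thm:upper}
Any $n\ge2$ boxes in $\R^d$ have a reduction with $p(\mathcal B)=\mathcal P$ that consists of $O(s_d(n))$ nonnegative parameters subject to linear equations. The equations and $p$ have $O(s_d(n))$ nonzero coefficients and can be computed in $O(s_d(n))$ time. From any $\beta\in\mathcal B$, a discrete distribution $F$ with $P_F(R_i)=p_i(\beta)$ for all $i$ can be found in $O(s_d(n)\log n)$ arithmetic operations.
\end{theorem}

Our main result is that this cannot be improved, even for typical data of the simplest kind. In the \emph{current status} model we observe i.i.d.\ copies of $(U,\Delta)$, where $U\in\R^d$ is a vector of inspection times and $\Delta_j=1\{X_j\le U_j\}$. The observation box is then an orthant with corner $U$. We assume that there are a bounded box $G$ of positive volume and a $\gamma>0$ such that
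\begin{equation}\label{eq:pos}
 P(U\in W,\ \Delta=\delta)\ge\gamma\,\frac{\mathrm{vol}(W)}{\mathrm{vol}(G)}
 \qquad\text{for all Borel } W\subset G \text{ and all }\delta\in\{0,1\}^d.
\end{equation}
This holds if $X$ and $U$ are independent and have densities bounded away from zero near a common point. An example is the exponential model in the simulations of Maathuis (2005).

\begin{theorem}\label{thm:lower}
Consider current status data satisfying \eqref{eq:pos}, and fix $k\ge1$. There is an $\varepsilon=\varepsilon(d,k,\gamma)>0$ such that, for all large $n$, with probability at least $1-e^{-\varepsilon n}$, every reduction of width $k$ has size at least $\varepsilon s_d(n)$.
\end{theorem}

For the same data $m$ is of order $n^d$ (Section 4.4). Thus, for $d\ge3$, the best size is of the order of the square root of the number of maximal intersections. Theorem~\ref{thm:lower} concerns exact formulations of bounded width. It does not bound the running time of arbitrary algorithms, and it does not cover approximations or large semidefinite constraints.

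The theorems also have a consequence for graphs. Pairwise intersecting boxes have a common point, so the clique polytope of their intersection graph is $\{y:0\le y\le\pi\text{ for some }\pi\in\mathcal P\}$. Any linear extended formulation of this polytope is a reduction of width 1. Hence its worst case extension complexity, over $n$ boxes in $\R^d$, is $\Theta(s_d(n))$.

Section 2 gives the construction and Section 3 the lower bound. Both complete the bivariate case, and their general parts are written for all $d$. Section 4 treats $d\ge3$.

\section{REDUCTION TO MARGINAL MASSES}

We split the sample space recursively, and keep only the one-dimensional marginals of $F$ in each piece. The splitting, and the removal of boxes that have become slabs, follow Chan (2013). The general idea of turning a recursion into a linear system is that of Martin, Rardin and Campbell (1990).

\subsection{Cells and active boxes}

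On each axis, the finite endpoints of the boxes divide the line into at most $4n+1$ points and open intervals. We number these consecutively. The sample space becomes a finite grid $\Gamma^0$, each $R_{i,j}$ becomes an integer interval $\{a,\dots,b\}$, and $\mathcal P$ is unchanged. We call $a-\frac12$ and $b+\frac12$ the \emph{walls} of $R_i$ on axis $j$.

A \emph{cell} is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_d$ of nonempty integer intervals. A wall on axis $j$ is \emph{inside} $\Gamma$ if it lies between $\min\Gamma_j$ and $\max\Gamma_j$. A box is \emph{active} in $\Gamma$ if it meets $\Gamma$ and has walls inside $\Gamma$ on at least two axes. If $R_i$ meets $\Gamma$ without being active, then
\begin{equation}\label{eq:slab}
 R_i\cap\Gamma=\{x\in\Gamma:x_j\in R_{i,j}\}\qquad\text{for some axis } j=j(i,\Gamma).
\end{equation}

We use a finite tree of cells with root $\Gamma^0$. Its leaves are the nodes without active boxes. Every other node is either cut into two children along a wall of an active box, or has a single child with the same cell. The \emph{incoming} boxes of a node are those that are active in its parent. At the root all boxes are incoming. Note that active boxes are incoming.

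An incoming box that meets $\Gamma$ but is not active in it \emph{retires} at $\Gamma$. For $x\in R_i$, the path from the root to the leaf containing $x$ has exactly one node at which $R_i$ retires. So the sets $R_i\cap\Gamma$, over the nodes at which $R_i$ retires, partition $R_i$.

\subsection{Building the equations}

The walls of the incoming boxes divide $\Gamma_j$ into \emph{fine bins}, and the walls of the active boxes divide it into \emph{coarse bins}. Each coarse bin is a union of fine bins. The fine bins of a child $\Gamma'$ on axis $j$ are exactly the coarse bins of its parent that lie in $\Gamma'_j$.

For each node $\Gamma$, axis $j$ and fine bin $I$ we introduce a parameter $\beta(\Gamma,j,I)\ge0$. It stands for the mass of $\{x\in\Gamma:x_j\in I\}$. We impose
\begin{align}
 \sum_I\beta(\Gamma^0,1,I)&=1,\label{eq:root}\\
 \sum_I\beta(\Gamma,j,I)&=\sum_I\beta(\Gamma,1,I)
   &&\text{for leaves $\Gamma$ and } j=2,\dots,d,\label{eq:leaf}\\
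 \sum_{I\subset J}\beta(\Gamma,j,I)&=\sum_{\Gamma':\,J\subset\Gamma'_j}\beta(\Gamma',j,J)
   &&\text{for other $\Gamma$, all $j$ and all coarse bins $J$,}\label{eq:node}
\end{align}
where $\Gamma'$ runs over the children of $\Gamma$. These constraints define $\mathcal B$. With $j=j(i,\Gamma)$ as in \eqref{eq:slab}, we set
\begin{equation}\label{eq:p}
 p_i(\beta)=\sum_{\Gamma:\ R_i\text{ retires at }\Gamma}\ \ \sum_{I\subset R_{i,j}}\beta(\Gamma,j,I).
\end{equation}
The marginal masses of any $F$ satisfy \eqref{eq:root}--\eqref{eq:node} and give $p_i(\beta)=P_F(R_i)$. Hence $\mathcal P\subset p(\mathcal B)$.

\subsection{Recovering a distribution}

For the reverse inclusion, let $\beta\in\mathcal B$. Working upwards from the leaves, we construct measures $\mu_\Gamma$ on the cells such that
\begin{itemize}
\item[(i)] $\mu_\Gamma\{x:x_j\in I\}=\beta(\Gamma,j,I)$ for every axis $j$ and fine bin $I$;
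\item[(ii)] for every incoming box $R_i$, the mass $\mu_\Gamma(R_i)$ is the contribution of $\Gamma$ and its descendants to \eqref{eq:p}.
\end{itemize}
At a leaf we start with one atom, whose mass is the common value in \eqref{eq:leaf}. At any other node we start with the sum of the measures of its children. By \eqref{eq:leaf} or \eqref{eq:node}, the starting measure gives each coarse bin $J$ on axis $j$ the mass $\sum_{I\subset J}\beta(\Gamma,j,I)$.

We now treat the axes one at a time. For each coarse bin $J$ on axis $j$, we run through the atoms with $x_j\in J$, and use them to fill the fine bins $I\subset J$ in turn to their prescribed masses. We change only the $j$th coordinate of an atom, and we split an atom when a bin becomes full. The other marginals are not affected, so in the end (i) holds.

No mass has left its coarse bin on any axis. Therefore the active boxes keep their masses, and (ii) holds for them by induction. For retiring boxes, (ii) follows from (i) and \eqref{eq:slab}. For boxes that miss $\Gamma$, both sides are zero. At the root we obtain a probability measure with $\mu_{\Gamma^0}(R_i)=p_i(\beta)$ for all $i$. Thus $p(\mathcal B)=\mathcal P$, which implies \eqref{eq:valid}.

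\subsection{Size and time complexity}

Let $n(\Gamma)$ be the number of active boxes in $\Gamma$, and let $S=n+\sum_\Gamma n(\Gamma)$. The number of fine bins of a node is at most a constant times its number of incoming boxes. So there are $O(S)$ parameters, and each occurs in a bounded number of equations. To make \eqref{eq:p} sparse as well, we add the cumulative sums of each marginal as parameters, each defined from the previous one. Every inner sum in \eqref{eq:p} then involves at most two parameters, and there are $O(S)$ nonzero coefficients in total.

After one initial sort, a node inherits sorted lists of walls from its parent. The cuts below are medians or weighted medians, so each node takes time linear in its number of incoming boxes. The total time is $O(n\log n+S)$. The recovery creates at most one atom per leaf and one per fine bin. If atoms are labeled by their bins, it takes $O(S)$ operations per level of the tree. Hence Theorem~\ref{thm:upper} follows once we have a tree with $S=O(s_d(n))$ and depth $O(\log n)$.

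Let $d=2$. A \emph{corner} of $\Gamma$ is a pair of walls inside $\Gamma$, one on each axis, of a box that meets $\Gamma$. Corners of different boxes are counted separately. Each active box has a corner, and the root has at most $4n$ corners. We cut the first axis at a median of the corners. Each child then has at most half as many corners as its parent. So the depth is $O(\log n)$, each level has at most $4n$ corners, and $S=O(n\log n)$. This proves Theorem~\ref{thm:upper} for $d=2$.

\section{LOWER BOUND}

\subsection{Gaps above weighted height maps}

The height map of Maathuis (2005) is the function $\sum_i1_{R_i}$. We consider weighted height maps, and their distance to a ceiling. A \emph{gap function} is a function
\[
 f(x)=c_0-\sum_{i=1}^n c_i1_{R_i}(x),\qquad c_1,\dots,c_n\ge0,
\]
that is nonnegative on all of $\R^d$. We first show that a small reduction splits all gap functions into a few simple parts. Lemma~\ref{lem:support} is a form of the fact that entropy determines a convex corner (Csisz\'ar et al.\ 1990). Lemma~\ref{lem:split} adapts the factorization arguments of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013).

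\begin{lemma}\label{lem:support}
Let $(\mathcal B,p)$ be a reduction and $\mathcal Q=p(\mathcal B)$. Then $\max_{\rho\in\mathcal Q}c^T\rho=\max_{\pi\in\mathcal P}c^T\pi$ for all $c\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
Both sets are compact and convex. The set $\mathcal P$ contains a point with positive coordinates, and by \eqref{eq:valid} so does $\mathcal Q$. Suppose that $c^T\rho>\max_{\mathcal P}c^T\pi$ for some $\rho\in\mathcal Q$. By moving $\rho$ slightly within $\mathcal Q$, and then moving $c$ slightly, we can make all products $c_i\rho_i$ positive and rational. After scaling $c$, the numbers $w_i=c_i\rho_i$ are positive integers with sum $c^T\rho$. Jensen's inequality gives
\[
 \sum_i w_i\log\frac{\pi_i}{\rho_i}\le c^T\rho\,\log\frac{c^T\pi}{c^T\rho}<0\qquad\text{for all }\pi\in\mathcal P,
\]
which contradicts \eqref{eq:valid}. The same argument applies with $\mathcal P$ and $\mathcal Q$ interchanged.
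\end{proof}

\begin{lemma}\label{lem:split}
Suppose there is a reduction of size $r$ and width $k$. Then there are linear spaces $E_0,\dots,E_{r+n}$ of functions on $\R^d$, each of dimension at most $k+1$, such that every gap function can be written as $f=\sum_t f_t$ with $f_t\in E_t$ and $f_t\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:support}, no hyperplane strictly separates $\chi(x)$ from the closed convex set $\mathcal Q-[0,\infty)^n$. So for every $x$ we can fix a $\beta(x)\in\mathcal B$ with $p(\beta(x))\ge\chi(x)$. Given a gap function $f$, let $\phi(\beta)=c_0-\sum_ic_ip_i(\beta)$. Lemma~\ref{lem:support} shows that $\phi\ge0$ on $\mathcal B$, and we have
\begin{equation}\label{eq:f}
 f(x)=\phi(\beta(x))+\sum_{i=1}^n c_i\bigl\{p_i(\beta(x))-1_{R_i}(x)\bigr\}.
\end{equation}
The last $n$ terms are nonnegative and lie in $n$ fixed spaces of dimension at most one.

To split the first term, replace $L$ in \eqref{eq:B} by the affine hull of $\mathcal B$. The convex sets $C_t=\{\beta\in L:M_t\beta\in K_t\}$ then have intersection $\mathcal B$, and they have a common interior point relative to $L$. Under this condition, any linear function $\ell$ that is bounded below on $\mathcal B$ can be written on $L$ as a sum of linear functions $\ell_t$ with $\inf_{\mathcal B}\ell=\sum_t\inf_{C_t}\ell_t$ (Rockafellar 1970, Corollary 16.4.1). Hence
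\[
 \phi=\phi_0+\phi_1+\dots+\phi_r\quad\text{on } L,
\]
where $\phi_0\ge0$ is a constant and, for $t\ge1$, $\phi_t$ is affine and nonnegative on $C_t$. (If $r=0$, then $\mathcal B=L$ and $\phi$ is constant.) The set $C_t$ contains full lines in all directions of $L$ that $M_t$ maps to zero, so $\phi_t$ is constant in these directions. Thus $\phi_t(\beta(x))$ is an affine function of $M_t\beta(x)\in\R^k$. Such functions of $x$ form a space of dimension at most $k+1$ that does not depend on $f$. Substituting in \eqref{eq:f} completes the proof.
\end{proof}

\subsection{Pinwheels}

Now let $d=2$, and rescale the axes so that $G$ is the unit square. A dyadic interval has the form $[a2^{-e},(a+1)2^{-e}]\subset[0,1]$ with integers $a,e\ge0$, and a dyadic rectangle is a product of two such intervals. Let $D$ be a dyadic rectangle with center $z_D$ and half side lengths $\lambda_D$ and $\lambda'_D$. We use local coordinates $(\xi,\eta)$ in which $D=[-2,2]^2$. We say that $D$ is \emph{framed} if the sample contains a quadrant of each of the four kinds in Table~\ref{tab}.

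\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
kind & window for the corner $(\xi_0,\eta_0)$ & quadrant & always contains\\
\hline
1 & $(-2,-1)\times(0,1)$ & $\xi\le\xi_0,\ \eta\le\eta_0$ & $\xi\le-2,\ \eta\le0$\\
2 & $(0,1)\times(1,2)$ & $\xi\le\xi_0,\ \eta>\eta_0$ & $\xi\le0,\ \eta\ge2$\\
3 & $(1,2)\times(-1,0)$ & $\xi>\xi_0,\ \eta>\eta_0$ & $\xi\ge2,\ \eta\ge0$\\
4 & $(-1,0)\times(-2,-1)$ & $\xi>\xi_0,\ \eta\le\eta_0$ & $\xi\ge0,\ \eta\le-2$\\
\hline
\end{tabular}
\caption{Four quadrants that form a pinwheel around the center of $D$.}\label{tab}
\end{table}

Four such quadrants are pairwise disjoint. Indeed, the pairs $(1,2)$, $(2,3)$, $(3,4)$ and $(4,1)$ are separated by the lines $\eta=1$, $\xi=1$, $\eta=-1$ and $\xi=-1$, and the pairs $(1,3)$ and $(2,4)$ by $\xi=0$ and $\eta=0$. For a framed $D$ we choose one quadrant of each kind, and let $f_D$ be one minus the sum of their indicators. This is a gap function with $f_D(z_D)=1$. The last column of the table shows that
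\begin{equation}\label{eq:arms}
 f_D\bigl(z_D+(x,y)\bigr)>0\quad\Longrightarrow\quad
 \begin{cases}|x|<\lambda_D&\text{if } xy\ge0,\\ |y|<\lambda'_D&\text{if } xy\le0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:fool}
If $C$ and $D$ are distinct framed rectangles, then $f_D(z_C)f_C(z_D)=0$.
\end{lemma}

\begin{proof}
Suppose that both factors are positive, and write $z_C-z_D=(x,y)$. The product $xy$ is unchanged when we interchange $C$ and $D$. If $xy\ge0$, then \eqref{eq:arms} gives $|x|<\min(\lambda_C,\lambda_D)$. But the midpoints of two distinct dyadic intervals are at least the smaller half length apart. So $C$ and $D$ have the same first interval, and $x=0$. Then also $xy\le0$, and the second case of \eqref{eq:arms} shows in the same way that they have the same second interval. Hence $C=D$. If $xy\le0$ at the outset, we use the two cases in the opposite order.
\end{proof}

Suppose now that there is a reduction of size $r$ and width $k$. Split $f_D=\sum_tf_{D,t}$ as in Lemma~\ref{lem:split}, and assign $D$ to an index $t$ with $f_{D,t}(z_D)>0$. Consider the matrix with entries $f_{D,t}(z_C)$, where $C$ and $D$ run over the rectangles assigned to $t$. Its rank is at most $k+1$, so its entrywise product with its transpose has rank at most $(k+1)^2$. Since $0\le f_{D,t}\le f_D$, Lemma~\ref{lem:fool} shows that this product is diagonal, and its diagonal is positive. (This rank argument is due to Dietzfelbinger, Hromkovi\v c and Schnitger 1996.) We conclude that
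\begin{equation}\label{eq:count2}
 \#\{\text{framed rectangles}\}\le(k+1)^2(r+n+1).
\end{equation}

\subsection{Counting the pinwheels}

Choose the integer $h$ with $\gamma n/128<2^h\le\gamma n/64$. For large $n$, there are $(h+1)2^h$ dyadic rectangles of area $2^{-h}$, namely $2^h$ of each of $h+1$ shapes. Let $Z$ be the number of these that are framed. Each window has area $2^{-h}/16\ge4/(\gamma n)$. By \eqref{eq:pos}, a given rectangle fails to be framed with probability at most $4e^{-4}<1/4$. So $EZ\ge\frac34(h+1)2^h$.

We use the inequality of McDiarmid (1989): if changing one of $n$ independent observations changes $Z$ by at most $b$, then $P(Z\le EZ-u)\le\exp\{-2u^2/(nb^2)\}$ for $u>0$. A point is interior to at most one rectangle of each shape, so we can take $b=h+1$. This gives
\[
 P\bigl(Z\le\tfrac12(h+1)2^h\bigr)\le\exp\{-4^h/(8n)\}\le\exp\{-2^{-17}\gamma^2n\}.
\]
Outside this event, \eqref{eq:count2} yields
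\[
 r\ge\frac{\gamma n\log_2(\gamma n/64)}{256(k+1)^2}-n-1 .
\]
This proves Theorem~\ref{thm:lower} for $d=2$.

\section{MULTIVARIATE DATA}

\subsection{Choosing the tree}

Let $d\ge3$. We use the cutting rule of Chan (2013), and include its short analysis. An \emph{edge} of a cell $\Gamma$ is a pair of walls inside $\Gamma$, on two different axes, of a box that meets $\Gamma$. Edges of different boxes are counted separately. The levels of the tree take the axes in cyclic order. At a given level, let $\tau(j)\in\{0,\dots,d-1\}$ be the number of levels until it is the turn of axis $j$. An edge on axes $j$ and $l$ gets the weight $2^{(\tau(j)+\tau(l))/d}\in[1,4)$. We cut the current axis at a weighted median of the edges that involve it. If there are no such edges, a node that is not a leaf gets a single child.

Consider the passage to a child. An edge that does not involve the current axis has its weight multiplied by $2^{-2/d}$, if it survives. The other edges have their weights multiplied by $2^{(d-2)/d}$, but at most half of them, by weight, survive. So the total weight of the child is at most $2^{-2/d}$ times that of the parent. The root has total weight at most $8d^2n$, and each active box has an edge. Hence a node at depth $t$ has at most $8d^2n2^{-2t/d}$ active boxes. It follows that the depth is $O(\log n)$, and that
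\[
 \sum_\Gamma n(\Gamma)\le\sum_{t\ge0:\ 2^t\le(8d^2n)^{d/2}}8d^2n\,2^{t(1-2/d)}=O(n^{d/2}).
\]
By Section 2.4, this completes the proof of Theorem~\ref{thm:upper}.

\subsection{Finding pair interactions in the sample}

For the lower bound we show that, on most of a grid with about $\sqrt n$ points per axis, every nonnegative sum of bivariate functions is a gap function. Representing pairs of coordinate values by boxes is the idea behind the clique encoding of Chan (2010). Here the boxes have to be assembled from the random orthants.

Let $N$ be the largest integer with $\gamma n2^{-d-2}(N+1)^{-2}\ge\log(32d^2)$, so that $N$ is of order $\sqrt n$. Rescale the axes so that $G=[0,2N+2]^d$. For axes $j<l$ and $a,b\in\{0,\dots,N\}$, the conditions $x_j\le a+\frac12$ and $x_l\le b+\frac12$ and their negations divide $\R^d$ into four \emph{wedges}. An observation is a \emph{copy} of such a wedge $H$ if:
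\begin{itemize}
\item on axis $j$ it reads $x_j\le U_j$ with $U_j\in(a,a+\frac12)$ when $H$ has $x_j\le a+\frac12$, and it reads $x_j>U_j$ with $U_j\in(a+\frac12,a+1)$ otherwise;
\item the same holds on axis $l$, with $b$ in place of $a$;
\item on every other axis $e$ it reads $x_e\le U_e$ with $U_e\in(N+1,2N+2)$.
\end{itemize}
A copy of $H$ is a subset of $H$, and contains the same points of the grid $\{1,\dots,N\}^d$. The set of allowed $U$ has relative volume $2^{-d-2}(N+1)^{-2}$. By \eqref{eq:pos}, a given wedge has no copy with probability at most $1/(32d^2)$.

For $a,b\in\{1,\dots,N\}$ consider the \emph{column}
\[
 Y_{jl}(a,b)=\{x: a-\tfrac12<x_j\le a+\tfrac12,\ \ b-\tfrac12<x_l\le b+\tfrac12\}.
\]
We call it \emph{good} if all sixteen wedges at its four corners have copies. Let $T$ be the set of grid points $v$ for which all columns $Y_{jl}(v_j,v_l)$, $j<l$, are good. This involves at most $8d^2$ wedges, so $E|T|\ge\frac34N^d$. An observation is a copy of at most one wedge, and a wedge matters for at most $4N^{d-2}$ grid points. McDiarmid's inequality gives
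\begin{equation}\label{eq:T}
 P\bigl(|T|\le\tfrac12N^d\bigr)\le\exp\{-N^4/(128n)\},
\end{equation}
which is exponentially small in $n$.

\begin{lemma}\label{lem:pairs}
Let $g(v)=\sum_{j<l}g_{jl}(v_j,v_l)$ be nonnegative on $\{1,\dots,N\}^d$. Then some gap function agrees with $g$ on $T$.
\end{lemma}

\begin{proof}
Let $M=\sum_{j<l}\max|g_{jl}|$. Define $\psi_{jl}(x)=g_{jl}(a,b)$ if $x$ lies in a good column $Y_{jl}(a,b)$, and $\psi_{jl}(x)=M$ otherwise. Let $\psi=\sum_{j<l}\psi_{jl}$. If $x$ lies in a good column for every pair of axes, then $x$ rounds to a point $v\in T$ and $\psi(x)=g(v)$. Otherwise one of the terms equals $M$. In both cases $\psi(x)\ge0$.

The indicator of a column is a signed sum of four wedge indicators, one at each corner. A wedge indicator with a positive coefficient can be replaced by one minus the sum of the other three at the same corner. Therefore $\psi=c_0-\sum_Hc_H1_H$, where $c_H\ge0$ and all wedges in the sum have copies. Replacing each wedge by a copy can only increase this function, and does not change it on the grid. The result is the required gap function.
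\end{proof}

We identify $v\in T$ with the $d$-element subset $\{(1,v_1),\dots,(d,v_d)\}$ of $\Omega=\{1,\dots,d\}\times\{1,\dots,N\}$. For $A\subset\Omega$, expanding the square shows that $(|v\cap A|-1)^2$ has the form required in Lemma~\ref{lem:pairs}. So there are gap functions $f_A$ with
\begin{equation}\label{eq:fA}
 f_A(v)=(|v\cap A|-1)^2\qquad\text{for all } v\in T.
\end{equation}

\subsection{What one constraint can contribute}

Let $E$ be a linear space of functions on $T$. We say that $A\subset\Omega$ \emph{exposes} $v\in T$ in $E$ if $v\cap A=\emptyset$ and some function in $E$ is nonzero at $v$, but zero at all $u\in T$ with $|u\cap A|=1$.

\begin{lemma}\label{lem:expose}
Let $\dim E\le q$, where $q\ge1$, and let $A$ be a uniformly random subset of $\Omega$. The expected number of points exposed in $E$ is at most a constant $\kappa(d,q)$.
\end{lemma}

For $q=1$ this follows, with constant 1, from the count of Kaibel and Weltge (2015). The count of Fawzi and Parrilo (2013) for semidefinite blocks is larger by a factor exponential in $|\Omega|$, which we cannot afford. We use the lemma of Erd\H os and Rado (1960) instead: any family of more than $d!\,b^d$ sets of size $d$ contains a \emph{sunflower} with $b+1$ members. These are sets whose pairwise intersections all equal one set, the kernel. Related Ramsey type arguments for products of small cones appear in Averkov (2019) and Saunderson (2020).

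\begin{proof}
Let $e_v$ be the linear functional on $E$ that evaluates at $v$. If $e_v$ lies in the span of $\{e_u:|u\cap A|=1\}$, then $v$ is not exposed. Put $\theta=1-2^{-dq}$ and fix an integer $t\ge1$. We claim that at most $d!(qt)^d$ points are exposed with probability greater than $\theta^t$.

If there were more, they would contain a sunflower with $qt+1$ members. From it we remove $t$ groups in succession. Each group consists of members whose functionals form a basis for the span of the functionals of all members still present. A group has at most $q$ members, so some member $v$ is never removed. Its functional $e_v$ lies in the span of each of the $t$ groups.

Now condition on $v\cap A=\emptyset$. Then $A$ misses the kernel. Outside the kernel, the other members are nonempty, pairwise disjoint, and disjoint from $v$. So the events $|u\cap A|=1$ for these members $u$ are independent, and each has probability at least $2^{-d}$. If these events occur for all members of one group, then $v$ is not exposed. Hence $v$ is exposed with probability at most $\theta^t$. This contradiction proves the claim.

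Finally, we group the points according to the interval $(\theta^t,\theta^{t-1}]$ that contains their probability of being exposed. The expected number of exposed points is then at most
\[
 \kappa(d,q)=\sum_{t\ge1}d!(qt)^d\theta^{t-1}<\infty. \qedhere
\]
\end{proof}

Suppose that there is a reduction of size $r$ and width $k$. Take the spaces $E_t$ of Lemma~\ref{lem:split}, restricted to $T$, and split $f_A=\sum_tf_{A,t}$. The parts are nonnegative, so by \eqref{eq:fA} each of them vanishes at all $u\in T$ with $|u\cap A|=1$. If $v\cap A=\emptyset$, then $f_A(v)=1$, so some part is positive at $v$. Thus $A$ exposes every $v\in T$ that it misses, in at least one of the spaces. A random $A$ misses $v$ with probability $2^{-d}$. Taking expectations over $A$, we get
\[
 2^{-d}|T|\le(r+n+1)\,\kappa(d,k+1).
\]
Outside the event in \eqref{eq:T}, the left side is of order $n^{d/2}$. Since $d\ge3$, the term $n+1$ is negligible. This completes the proof of Theorem~\ref{thm:lower}.

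\subsection{Comparison with the maximal intersections}

It remains to check that under \eqref{eq:pos} the number $m$ is of order $n^d$, for every $d\ge2$. The upper bound holds for all data. For the lower bound, rescale $G$ to $[0,2N+2]^d$, now with $N=\lfloor cn\rfloor$ for a small $c>0$. Call $a\in\{1,\dots,N\}$ \emph{enclosed} on axis $j$ if one observation reads $x_j>U_j\in(a-\frac12,a)$ and another reads $x_j\le U_j\in(a,a+\frac12)$, while both read $x_e\le U_e\in(N+1,2N+2)$ on all other axes $e$. Each of the two sets of allowed $U$ has relative volume $2^{-d-1}/(N+1)$. So for small $c$, a value is enclosed with probability at least $3/4$.

By McDiarmid's inequality, with probability tending to one every axis has at least $N/2$ enclosed values. A choice of one such value per axis gives $2d$ observations with a nonempty intersection, and this intersection contains a maximal intersection. Different choices give disjoint sets. Hence $m\ge(N/2)^d$.

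\section*{APPENDIX: PSEUDO CODE}

The reduction of Theorem~\ref{thm:upper} consists of \eqref{eq:root} and the output of Reduce$(\Gamma^0,\{R_1,\dots,R_n\})$, started with $p_1=\dots=p_n=0$.

\medskip
\noindent\textbf{Reduce}$(\Gamma,\mathcal I)$\\
\textbf{Input:} a node $\Gamma$ and its incoming boxes $\mathcal I$, with sorted walls\\
\textbf{Output:} the parameters, equations and terms of $p$ for $\Gamma$ and its descendants
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Form the fine bins. Create the parameters $\beta(\Gamma,j,I)\ge0$ and their cumulative sums.
\item Let $\mathcal I'$ be the set of boxes in $\mathcal I$ that are active in $\Gamma$.
\item For each $R_i\in\mathcal I\setminus\mathcal I'$ that meets $\Gamma$, add the inner sum of \eqref{eq:p} to $p_i$, using the cumulative sums.
\item If $\mathcal I'=\emptyset$, output \eqref{eq:leaf} and return.
\item Form the children of $\Gamma$, as in Section 2.4 if $d=2$ and as in Section 4.1 if $d\ge3$.
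\item Call Reduce$(\Gamma',\mathcal I')$ for each child $\Gamma'$, and output \eqref{eq:node}.
\end{enumerate}

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Averkov, G. (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3.
\item Bogaerts, K. and Lesaffre, E. (2004). A new, fast algorithm to find the regions of possible support for bivariate interval-censored data. \emph{J. Comput. Graph. Statist.} 13.
\item Chan, T. M. (2010). A (slightly) faster algorithm for Klee's measure problem. \emph{Comput. Geom.} 43.
\item Chan, T. M. (2013). Klee's measure problem made easy. \emph{Proc. 54th FOCS}.
\item Csisz\'ar, I., K\"orner, J., Lov\'asz, L., Marton, K. and Simonyi, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica} 10.
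\item Dietzfelbinger, M., Hromkovi\v c, J. and Schnitger, G. (1996). A comparison of two lower-bound methods for communication complexity. \emph{Theoret. Comput. Sci.} 168.
\item Erd\H os, P. and Rado, R. (1960). Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35.
\item Fawzi, H. and Parrilo, P. A. (2013). Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.
\item Gajarsk\'y, J., Hlin\v en\'y, P. and Tiwary, H. R. (2018). Parameterized extension complexity of independent set and related problems. \emph{Discrete Appl. Math.} 248. arXiv:1511.08841.
\item Gentleman, R. and Vandal, A. C. (2001). Computational algorithms for censored-data problems using intersection graphs. \emph{J. Comput. Graph. Statist.} 10.
\item Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38.
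\item Imai, H. and Asano, T. (1983). Finding the connected components and a maximum clique of an intersection graph of rectangles in the plane. \emph{J. Algorithms} 4.
\item Kaibel, V. and Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.} 53. arXiv:1307.3543.
\item Lee, D. T. (1983). Maximum clique problem of rectangle graphs. \emph{Advances in Computing Research} 1.
\item Maathuis, M. H. (2005). Reduction algorithm for the NPMLE for the distribution function of bivariate interval-censored data. \emph{J. Comput. Graph. Statist.} 14.
\item Martin, R. K., Rardin, R. L. and Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.} 38.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.
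\item Overmars, M. H. and Yap, C.-K. (1991). New upper bounds in Klee's measure problem. \emph{SIAM J. Comput.} 20.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.} 30.
\item Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43.
\end{list}

\end{document}
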